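# Moreau Smoothing with Reused Samples: Stochastic Weakly Convex Composite Problems of Inner Dimension $m$ in $\tilde O(\sqrt m\,\epsilon^{-3})$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $f(x)+r(x)+\mathbb E\,g_\xi(c_\xi(x))$ in Euclidean space. Here $g_\xi:\mathbb R^m\to\mathbb R$ and $r$ are Lipschitz and weakly convex, the Jacobians of $c_\xi$ are uniformly bounded and Lipschitz, and $f$ has a mean-square smooth gradient estimator of bounded variance. The standard dimension-free guarantee for $\epsilon$-near-stationarity uses $O(\epsilon^{-4})$ samples. We give a method of polynomial cost, SMORE, that stores and reuses its data and needs $\tilde O(\sqrt m\,\epsilon^{-3})$ samples, whatever the dimension of $x$. For fixed $m$ this is, up to logarithms, the optimal count for the smooth term alone. Reuse is necessary: even for $m=1$ and exact $f$, every first-order method with subexponentially many calls to $f$ needs $\Omega(\epsilon^{-4})$ evaluations of the inner maps on some instance over a polytope. SMORE matches this bound too, up to logarithms. For unconstrained problems $\mathbb E\,g_\xi(T_\xi x)$ with $g_\xi$ only Lipschitz, the same technique finds $(\delta,\epsilon)$-Goldstein stationary points from $\tilde O(\sqrt m\,\delta^{-1/2}\epsilon^{-5/2})$ samples.

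## 1 Introduction

Many losses in statistics and learning apply a non-smooth penalty to a few smooth predictions. The number of parameters can be very large, while each observation produces one residual or one margin. We consider the problem

$$
\min_{x\in\mathcal X}\;F(x)=f(x)+r(x)+\mathbb E\,g_\xi\big(c_\xi(x)\big),\tag{P}
$$

where $\mathcal X\subseteq\mathbb R^n$ is closed and convex, $f$ and $c_\xi:\mathbb R^n\to\mathbb R^m$ are smooth, and $r$ and $g_\xi$ are Lipschitz and weakly convex. The law of $\xi$ is available only through samples. We call $m$ the *inner dimension*. Robust regression, support vector machines with non-convex penalties, robust phase retrieval and robust matrix sensing all have $m=1$.

For the deterministic objective $f(x)+g(Tx)$, variable smoothing [2] and Najar's non-Euclidean variant MELMO [1] take $O(\epsilon^{-3})$ iterations. Their output is nearly stationary when $T$ is surjective, and [1] closes by proposing a stochastic extension. In the stochastic setting, surjectivity fails as soon as there are more possible observations than parameters. Moreover, to our knowledge, the best dimension-free sample bound for (P) is the $O(\epsilon^{-4})$ of Davis and Drusvyatskiy [3], even for $m=1$. For smooth losses, variance reduction gives $O(\epsilon^{-3})$ [6].

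We show that, for fixed inner dimension, non-smoothness costs only logarithmic factors in samples. Our method, *SMORE* (Smoothing by Moreau envelopes with Reused Examples), evaluates each stored sample about $1/\epsilon$ times. Its iterates therefore depend on the samples used to estimate the next gradient, and the main task is to control the resulting bias without paying for $n$.

Our contributions, under the assumptions of Section 2.1, are the following.

- We prove that $\tilde O(\sqrt m\,\epsilon^{-3})$ samples and $\tilde O(\sqrt m\,\epsilon^{-4})$ evaluations of the inner maps suffice for $\epsilon$-near-stationarity of $F$ (Theorem 1). This improves the known sample bound when $m\ll\epsilon^{-2}$. We assume neither surjectivity nor smoothness of the expected loss.
- We construct an oracle that estimates $\mathbb E[A_\xi y_\xi]$ for bounded matrices $A_\xi\in\mathbb R^{n\times m}$ and arbitrary bounded, adaptively chosen multipliers $y$. The number of samples it reuses grows as the square root of the number of rounds and does not depend on $n$ (Lemma 2).
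- For $\mathbb E\,g_\xi(c_\xi(x))$ on $\mathbb R^n$ without weak convexity, we obtain Goldstein stationarity from $\tilde O(\sqrt m\,\delta^{-1/2}\epsilon^{-5/2})$ samples, provided the inner maps are affine or $\delta=O(\epsilon)$ (Theorem 2).
- We prove that $\Omega(\epsilon^{-4})$ evaluations are necessary over a polytope, even for $m=1$ and $g_\xi=|\cdot|$, unless $f$ is queried exponentially often (Theorem 3). Hence first-order methods that use each sample a bounded number of times cannot improve on [3].

### 1.1 Related Work

#### 1.1.1 Non-smooth Stochastic Optimization

Stochastic subgradient and prox-linear methods for composite losses are analyzed in [3, 4], and Moreau smoothing of prox-linear subproblems in [12]. For sample average approximation, [5] gives error $\tilde O(\sqrt{n/N})$ from $N$ samples, and a dimension-free error $O(N^{-1/4})$ for generalized linear models. Oracle lower bounds for general weakly convex functions appear in [10].

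The smooth rate $\epsilon^{-3}$ is optimal under mean-square smoothness [7]. Algorithmic stability is used for individually smooth losses in [11]. For general Lipschitz functions, Goldstein stationarity takes $\Theta(\delta^{-1}\epsilon^{-3})$ first-order queries [8, 9].

#### 1.1.2 Adaptive Data Analysis

The principle that noise permits sample reuse is due to Dwork et al. [13]. Bassily et al. [14] answer $K$ adaptive scalar queries with $\tilde O(\sqrt K\epsilon^{-2})$ samples, and convex minimization queries with an extra factor $\sqrt n$. Livni [16] proves lower bounds for general adaptive gradient queries.

We borrow variance-sensitive stability [15], amplification by subsampling [17], projection onto subspaces learned from auxiliary data [18], and different noise levels on subspaces of geometrically varying dimension [19]. Tree-structured gradient differences, and private methods for smooth generalized linear models, appear in [20].

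The step that removes $n$ from our bound is to give *each subspace its own pool of samples*. A large subspace reveals more about its pool, but has proportionally smaller variance in every direction. With separate pools these two effects cancel.

## 2 Notation & Preliminaries

Vectors carry the Euclidean norm and matrices the operator norm. The notation $\tilde O$ hides powers of $\log(2+mG/\epsilon)$, with $G$ defined below, and never a dependence on $n$. All maps are assumed measurable, and $F$ is finite on $\mathcal X$.

### 2.1 Relevant Function Classes and Regularity

A function $g$ is $\rho$-weakly convex if $g+\frac\rho2\|\cdot\|^2$ is convex. We use four assumptions.

**(A1)** Every $g_\xi$ is $L_g$-Lipschitz. Every $c_\xi$ is $C^1$, and its Jacobian $T_\xi$ satisfies $\|T_\xi(x)\|\le\tau$ and $\|T_\xi(x)-T_\xi(x')\|\le L_T\|x-x'\|$ on $\mathcal X$.

**(A2)** Every $g_\xi$ is $\rho$-weakly convex. The function $r$ is $L_r$-Lipschitz and $\rho_r$-weakly convex.

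**(A3)** The function $f$ is $C^1$. Its gradient has an unbiased estimator $\nabla f_\xi$ of variance at most $\sigma^2$, with $\mathbb E\|\nabla f_\xi(x)-\nabla f_\xi(x')\|^2\le L^2\|x-x'\|^2$ on $\mathcal X$.

**(A4)** The starting point $x_0\in\mathcal X$ satisfies $F(x_0)-\inf_{\mathcal X}F\le\Delta$.

Set $G=L_g\tau$ and fix a positive $\ell\ge L+\rho_r+L_gL_T+2\rho\tau^2$. Then $F$ is $\ell$-weakly convex on $\mathcal X$.

A *sample* is an independent draw of $\xi$. It provides $\nabla f_\xi$ at two points chosen before the draw, and lasting access to $g_\xi$ and $c_\xi$. An *evaluation* computes $(c_\xi(x),T_\xi(x))$ for one drawn sample and one $x\in\mathcal X$. Subgradients of $r$ require no samples.

### 2.2 The Moreau Envelope and Proximal Operator

For $0<\beta\le1/(2\rho)$, let $g^\beta(w)=\min_z\{g(z)+\|w-z\|^2/(2\beta)\}$. The minimizer $z=\operatorname{prox}_{\beta g}(w)$ is unique, and $\nabla g^\beta(w)=(w-z)/\beta\in\partial g(z)$ [2].

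**Lemma 1.** *Let $g$ be $L_g$-Lipschitz and $\rho$-weakly convex, and let $y=\nabla g^\beta(w)$. Then $\|y\|\le L_g$ and, for all $w'$,*
$$
g(w')\ge g(w)+\langle y,w'-w\rangle-\rho\|w'-w\|^2-\beta L_g^2 .
$$

*Proof.* Since $y\in\partial g(z)$, we have $\|y\|\le L_g$ and $g(w')\ge g(z)+\langle y,w'-z\rangle-\frac\rho2\|w'-z\|^2$. Substitute $z=w-\beta y$. Then use $g(z)\ge g(w)-\beta L_g^2$ and $\frac\rho2\|w'-z\|^2\le\rho\|w'-w\|^2+\beta\|y\|^2$. ∎

### 2.3 Stationarity Measures

We use the measure of [3]. For $x\in\mathcal X$, set
$$
\hat x=\arg\min_{u\in\mathcal X}\{F(u)+\ell\|u-x\|^2\},\qquad \mathcal G(x)=2\ell\|x-\hat x\|.
$$
We call $x$ *$\epsilon$-nearly stationary* if $\mathcal G(x)\le\epsilon$. In that case $x$ is within $\epsilon/(2\ell)$ of $\hat x$, where $F$ plus the indicator of $\mathcal X$ has a subgradient of norm at most $\epsilon$.

Without weak convexity we use the Goldstein subdifferential $\partial_\delta F(x)$. It is the convex hull of the Clarke subgradients at points within distance $\delta$ of $x$.

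## 3 SMORE

### 3.1 A Reusable Gradient Oracle

A randomized *caller* interacts with an oracle for $K$ rounds. At the start of $R$ prescribed rounds, including the first, it announces a *feature map* $\xi\mapsto A_\xi\in\mathbb R^{n\times m}$ with $\|A_\xi\|\le a$. In each round it makes $S$ queries. A query is a map $\xi\mapsto y_\xi\in\mathbb R^m$ with $\|y_\xi\|\le1$, and its target is $q=\mathbb E_\xi[A_\xi y_\xi]$. Feature maps and queries may depend arbitrarily on earlier answers.

For an accuracy $0<\alpha\le a$, define
$$
J=\Big\lceil\log_2\frac{8a^2}{\alpha^2}\Big\rceil,\qquad p=J+1+\lceil\log_2m\rceil,\qquad H=\lceil\sqrt K\rceil,
$$
$$
B=\Big\lceil\frac{36p^2\sqrt m\,a^2}{\alpha^2}\Big\rceil,\qquad \nu_j^2=\frac{S\alpha^2}{mp^22^j}.
$$

**Algorithm 1: Reusable oracle**

1. Draw a *pool* of samples $\xi_{j,i,h}$, for $0\le j\le J$, $1\le i\le B$ and $1\le h\le H$.
2. When a feature map is announced, draw $p2^J$ fresh *pilot* samples. Let $\mathcal E_j$ be the span of the columns of $A_\xi$ over the first $p2^j$ of them, and let $\mathcal E_{-1}=\{0\}$. Let $\Pi_j$ be the orthogonal projector onto $\mathcal E_j\cap\mathcal E_{j-1}^\perp$.
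3. At the start of each round, independently for each $(j,i)$, choose $h$ uniformly and set $\xi_{j,i}=\xi_{j,i,h}$.
4. Answer a query with $\tilde q=\hat q+\zeta$, where the $Z_j$ are fresh standard Gaussian vectors and
$$
\hat q=\sum_{j=0}^J\Pi_j\,\frac1B\sum_{i=1}^BA_{\xi_{j,i}}y_{\xi_{j,i}},\qquad \zeta=\sum_{j=0}^J\nu_j\Pi_jZ_j .
$$

The oracle draws at most $pBH+Rp2^J$ samples, regardless of $S$.

**Lemma 2.** *Every query of every caller satisfies the following.*

1. *We have $\|\hat q\|\le pa$. Given everything generated before it, $\zeta$ has mean zero and second moment at most $S\alpha^2$.*
2. *Let $u$, with $\|u\|\le1$, be any function of the caller's randomness and of all answers, past and future. Then $|\mathbb E\langle u,\hat q-q\rangle|\le\alpha$.*

The proof is in Appendix A.2.

For nonlinear inner maps the features change with the iterate. Drawing new pilots in every round would cost $\epsilon^{-4}$ samples in total. We avoid this by splitting the Jacobian into dyadic increments.

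**Proposition 3 (Moving Jacobians).** *Assume (A1) and $L_gL_T\delta\le\alpha\le G$, with $\alpha>0$. Suppose that the caller starts each round $k=0,\dots,K-1$ by choosing $x_k\in\mathcal X$, with $\|x_{k+1}-x_k\|\le\delta$. Suppose that its queries satisfy $\|y_\xi\|\le L_g$ and have target $q=\mathbb E_\xi[T_\xi(x_k)^*y_\xi]$.*

*Then there is an oracle satisfying both conclusions of Lemma 2, with $pa$ replaced by a number $\Gamma=\tilde O(G)$ independent of $S$. It draws*
$$
\tilde O\Big(\frac{G^2\sqrt{mK}+K\delta\,GL_gL_T}{\alpha^2}\Big)
$$
*samples, and touches $\tilde O(\sqrt m\,G^2/\alpha^2)$ of them in each round. The hidden logarithms are in $mG/\alpha$.*

The construction and proof are in Appendix A.3.

### 3.2 Convergence Analysis

Each round of SMORE linearizes $f$ and the inner maps. This gives a problem of the form studied in [1, 2], which is smoothed and solved approximately on a small ball. Set
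$$
\alpha=\frac\epsilon{24},\qquad\delta=\frac\alpha\ell,\qquad K=\Big\lceil\frac{\ell\Delta}{\alpha^2}\Big\rceil,\qquad \beta=\min\Big\{\frac1{2\rho},\frac{\ell\delta^2}{L_g^2}\Big\},
$$
$$
S=\Big\lceil\frac{4(G+L_r)^2}{\alpha^2}\Big\rceil,\qquad\gamma=\frac{\delta}{2S\alpha},\qquad P=1+\Big\lfloor\frac\sigma\alpha\Big\rfloor .
$$

**Algorithm 2: SMORE**

For $k=0,\dots,K-1$:

1. Form the estimator $w_k$ of [6]. If $P$ divides $k$, average $\nabla f_\xi(x_k)$ over $2P^2$ fresh samples. Otherwise, add to $w_{k-1}$ the average of $\nabla f_\xi(x_k)-\nabla f_\xi(x_{k-1})$ over $2P$ fresh samples.
2. Set $u_1=x_k$ and $\mathcal B_k=\{u\in\mathcal X:\|u-x_k\|\le\delta\}$.
3. For $s=1,\dots,S$, submit the query
$$
y_\xi=\nabla g_\xi^\beta\big(c_\xi(x_k)+T_\xi(x_k)(u_s-x_k)\big)
$$
to the oracle of Proposition 3 and receive $\tilde q_s$. Choose $r_s\in\partial r(u_s)$ and set
$$
u_{s+1}=\operatorname{proj}_{\mathcal B_k}\big(u_s-\gamma(w_k+r_s+\tilde q_s)\big).
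$$
4. Choose $x_{k+1}$ uniformly from $u_2,\dots,u_{S+1}$.

Return $x_{\rm out}$, chosen uniformly from $x_0,\dots,x_{K-1}$.

**Theorem 1 (Sample complexity).** *Assume (A1)–(A4) and $0<\epsilon\le\min\{G,\sqrt{\ell\Delta}\}$. Then Algorithm 2 satisfies $\mathbb E\,\mathcal G(x_{\rm out})\le\epsilon$. It uses*
$$
\tilde O\Big(\frac{G^2\sqrt{m\ell\Delta}+(G+\sigma)\ell\Delta}{\epsilon^3}+\frac{\sigma^2}{\epsilon^2}\Big)\ \text{samples}
\qquad\text{and}\qquad
\tilde O\Big(\frac{\sqrt m\,G^2\ell\Delta}{\epsilon^4}\Big)\ \text{evaluations.}
$$

The proof is in Appendix A.4.

**Remark.** The method also makes $KS$ projections, $KS$ subgradient calls to $r$, and at most $S$ proximal calls per evaluation. The remaining arithmetic is polynomial in these counts and in $n,m$. The constant $L_r$ affects only $S$, and not the number of samples.

### 3.3 Losses That Are Not Weakly Convex

Lemma 2 requires no regularity of the multipliers. It can therefore drive the online-to-non-convex conversion of [8].

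**Theorem 2 (Goldstein stationarity).** *Let $\mathcal X=\mathbb R^n$ and $f=r=0$, and assume only (A1) and (A4). Let $\delta,\epsilon>0$ satisfy $\epsilon\le G$, $\delta\epsilon\le\Delta$ and $8L_gL_T\delta\le\epsilon$. Then a randomized method returns $x_{\rm out}$ with $\mathbb E\operatorname{dist}(0,\partial_\delta F(x_{\rm out}))\le\epsilon$ using*
$$
\tilde O\Big(\frac{G^2\sqrt{m\Delta}}{\delta^{1/2}\epsilon^{5/2}}+\frac{GL_gL_T\Delta}{\epsilon^3}\Big)
$$
*samples. It makes polynomially many evaluations and calls to the gradients of $g_\xi\circ c_\xi$.*

The proof is in Appendix A.5. For affine inner maps $L_T=0$, so the last condition and the second term disappear.

### 3.4 Lower Bounds

Arjevani et al. [7] show that, under (A3) and in high dimension, reaching $\mathbb E\|\nabla f\|\le\epsilon$ takes $\Omega(\sigma L\Delta\epsilon^{-3})$ samples. This holds for randomized methods with any fixed number of simultaneous query points per sample, when $\epsilon\le c\sqrt{L\Delta}$.

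If $F=f$ and $\mathcal X=\mathbb R^n$, then $\|\nabla f(x)\|\le\frac32\mathcal G(x)$. Hence, for fixed $m$ and fixed positive constants, **the sample complexity of (P) in the model of Section 2.1 is $\tilde\Theta(\epsilon^{-3})$.**

That lower bound comes from the smooth term. The next one concerns the composite term.

**Theorem 3 (Evaluation complexity).** *There are absolute constants $c,C>0$ such that the following holds for $0<\epsilon\le c$. Consider any randomized method that makes at most $c\epsilon^{-4}$ evaluations and at most $\exp(c\epsilon^{-2})$ exact calls to $(f,\nabla f)$, all at feasible points. Then $\mathbb E\,\mathcal G(x_{\rm out})>\epsilon$ on some instance of (P) in which $\mathcal X$ is a polytope and*
$$
m=1,\quad g_\xi=|\cdot|,\quad r=0,\quad\sigma=0,\quad \tau=L_T=L=\Delta=C,\quad\ell=2C .
$$

The proof is in Appendix A.6. The dimension of the instance grows with the query budget.

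**Corollary 4 (Samples against passes).** *Consider the parameters and the limit on calls to $f$ of Theorem 3, and let $1\le E\le1/\epsilon$. The least $N$ for which $N$ samples and $EN$ evaluations suffice on every such instance is $\tilde\Theta(\epsilon^{-4}/E)$.*

*Proof.* Theorem 3 gives $EN>c\epsilon^{-4}$. Since $\epsilon^{-4}/E\ge\epsilon^{-3}$, some $N=\tilde O(\epsilon^{-4}/E)$ covers both counts in Theorem 1. ∎

## 4 Examples

**Robust regression and classification.** Take $c_\xi(x)=\langle a,x\rangle$ with $\|a\|\le1$, and an absolute, quantile or hinge loss. Let $r$ be the MCP penalty with concavity parameter $\mu$, applied to the entries of $x$ or to its image gradient, as in [1]. Then $\rho_r\le8/\mu$. Although $L_r$ grows with $n$, Theorem 1 needs only $\tilde O(\epsilon^{-3})$ samples for fixed $\mu$ and $\Delta$.

**Phase retrieval and matrix sensing.** Consider $|\langle a,x\rangle^2-b|$ with $\|a\|\le1$, or $|\langle A,UV\rangle-b|$ with $\|A\|\le1$ and $x=(U,V)$. On the Euclidean unit ball, both have $m=1$ and $\tau,L_T\le2$. With $N$ samples, the stationarity error improves from $O(N^{-1/4})$ to $\tilde O(N^{-1/3})$.

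**ReLU networks.** Train the first layer of a network with $m$ hidden units, bounded inputs, fixed output weights and a Lipschitz loss. The pre-activations are linear in the trained weights. Theorem 2 therefore applies with $L_T=0$, in any input dimension.

## 5 Discussion

For composite losses of fixed inner dimension, $\epsilon^{-4}$ is the correct order for the number of evaluations, but it overstates the amount of data needed. Up to logarithms, the first $1/\epsilon$ passes over a stored sample are as useful as fresh data.

The results have three limits. First, we do not show that $\epsilon^{-3}$ samples are necessary when $f$ is exact and evaluations are unlimited, nor that the factor $\sqrt m$ is necessary. Second, the inner loop is not optimized: for fixed constants it makes $\tilde O(\epsilon^{-6})$ proximal calls in total. Third, the analysis is Euclidean, and the corresponding bounds for the geometries of [1] remain open here.

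## Appendix A Proofs

### A.1 Preliminaries

The first lemma bounds the variance left outside the span of the pilots. Its one-step recursion is the one used for randomly pivoted Cholesky in [21].

**Lemma 5.** *Let $A_1,A_2,\dots$ be independent copies of a random matrix $A\in\mathbb R^{n\times m}$ with $\|A\|\le a$, and let $\Sigma=\mathbb EAA^*$. Let $Q_t$ project onto the orthogonal complement of the columns of $A_1,\dots,A_t$. If $p,b$ are positive integers with $mb\le2^{p+1}$, then*
$$
\mathbb E\|Q_{pb}\Sigma Q_{pb}\|\le 2a^2/b .
$$

*Proof.* Normalize $a=1$. Put $Y_t=\Sigma^{1/2}Q_t\Sigma^{1/2}$, so that $\|Y_t\|=\|Q_t\Sigma Q_t\|$.

The matrix $Q_t-Q_{t+1}$ projects onto the range of the contraction $Q_tA_{t+1}$. It therefore dominates $Q_tA_{t+1}A_{t+1}^*Q_t$, and
$$
\mathbb E[Y_{t+1}\mid A_1,\dots,A_t]\preceq Y_t-Y_t^2 .
$$

Since $0\preceq Y_{t+1}\preceq Y_t$, we can write $Y_{t+1}=Y_t^{1/2}CY_t^{1/2}$ with $0\preceq C\preceq I$. For integers $i\ge1$, the Lieb–Thirring inequality [23, Section IX.2] gives the first step in
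$$
\operatorname{tr}(Y_t^{1/2}CY_t^{1/2})^i\le\operatorname{tr}(Y_t^iC^i)\le\operatorname{tr}(Y_t^iC)=\operatorname{tr}(Y_t^{i-1}Y_{t+1}).
$$
Hence $e_i(t)=\mathbb E\operatorname{tr}Y_t^i$ satisfies
$$
e_{i+1}(t)\le e_i(t)-e_i(t+1).
$$
In particular, each $e_i$ is nonincreasing. Summing over $(i-1)b\le t<ib$ gives $b\,e_{i+1}(ib)\le e_i((i-1)b)$.

As $e_1(0)\le m$, we obtain $e_{p+1}(pb)\le mb^{-p}$. Jensen's inequality then yields $\mathbb E\|Y_{pb}\|\le(mb)^{1/(p+1)}/b\le2/b$. ∎

**Lemma 6.** *For $x\in\mathcal X$, let $V(x)=F(x)-\min\{F(u):u\in\mathcal X,\ \|u-x\|\le\delta\}$. Then $\mathcal G(x)\le2V(x)/\delta+2\ell\delta$.*

*Proof.* Let $D=\|\hat x-x\|$. The claim is immediate if $D\le\delta$.

Otherwise, the function $\varphi(t)=F(x+t(\hat x-x)/D)+\ell t^2$ is $\ell$-strongly convex on $[0,D]$ and minimized at $D$. Thus $\varphi'(t)\le-\ell(D-t)$ almost everywhere. Integrating gives
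$$
V(x)\ge\varphi(0)-\varphi(\delta)+\ell\delta^2\ge\ell\delta D. \qquad ∎
$$

We also use three elementary facts about the divergence $\chi^2(\pi\|\pi')=\int\pi^2/\pi'-1$.

- **(F1)** We have $|\mathbb E_\pi\phi-\mathbb E_{\pi'}\phi|^2\le\chi^2(\pi\|\pi')\,\mathbb E_{\pi'}\phi^2$, by Cauchy–Schwarz.
- **(F2)** Two Gaussians with covariance $\nu^2I$ and means at distance $d$ have $1+\chi^2=e^{d^2/\nu^2}$.
- **(F3)** Suppose the conditional laws at stage $i$ of two sequential experiments satisfy $1+\chi^2\le e^{b_i}$ for every common past. Then the joint laws satisfy $1+\chi^2\le e^{\sum_ib_i}$. This follows by integrating out the stages in reverse order.

### A.2 Proof of Lemma 2

There are at most $p$ subspaces, and $\operatorname{rank}\Pi_j\le mp2^j$. This proves the first assertion.

For the second, fix a query $y$ in a round $k$. Let $A$ be the current feature map, and put $\Sigma=\mathbb E_\xi A_\xi A_\xi^*$ and $Q=I-\sum_j\Pi_j$.

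*Step 1: variances.* The pilots are independent of the feature map for which they are drawn. Apply Lemma 5 conditionally on that map, and use $\|\Sigma\|\le a^2$ for $j=0$. This gives
$$
\mathbb E\|\Pi_j\Sigma\Pi_j\|\le4a^22^{-j},\qquad \mathbb E\|Q\Sigma Q\|\le2a^22^{-J}\le\alpha^2/4 .\tag{1}
$$
Since $\|y_\xi\|\le1$, Cauchy–Schwarz gives $\|Qq\|\le\|Q\Sigma Q\|^{1/2}$. Hence $\mathbb E\|Qq\|\le\alpha/2$.

Let the *transcript* $\Theta$ consist of the caller's randomness, all pilots and all answers. It determines $A$, $y$, $q$, $u$ and the projectors. Define
$$
\phi_j(\Theta,\xi)=\langle u,\Pi_j(A_\xi y_\xi-q)\rangle .
$$
Then
$$
\langle u,\hat q-q\rangle=\sum_{j}\frac1B\sum_i\phi_j(\Theta,\xi_{j,i})-\langle u,Qq\rangle .
$$
It therefore suffices to prove, for each $(j,i)$, that
$$
|\mathbb E\,\phi_j(\Theta,\xi_{j,i})|\le\alpha/(2p).\tag{2}
$$

*Step 2: a comparison run.* The samples $\xi_{j,i,1},\dots,\xi_{j,i,H}$ are exchangeable. We may therefore condition on the choice $h=1$ for $(j,i)$ in round $k$, without changing the joint law of $(\Theta,\xi_{j,i})$.

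Compare this run with one in which the pool contains an independent copy $\xi'$ in place of $\xi_{j,i,1}$. In the comparison run, $\Theta$ has its original law and is independent of $\xi_{j,i,1}$. By (1), its expectation $\mathbb E'$ satisfies
$$
\mathbb E'\phi_j(\Theta,\xi_{j,i,1})=0,\qquad \mathbb E'\phi_j(\Theta,\xi_{j,i,1})^2\le4a^22^{-j}.\tag{3}
$$

*Step 3: divergence between the runs.* Condition on the pool, on $\xi'$, and on the choices of $h$ for all pairs other than $(j,i)$. The caller's randomness and the pilots have the same law in both runs.

Changing the sample selected for $(j,i)$ shifts the mean of an answer by at most $2a/B$, within the range of $\Pi_j$. By (F2) and (F3), the laws of the $S$ answers of a round under any two such samples satisfy $1+\chi^2\le e^{\mu}$, where
$$
\mu=\frac{4a^2S}{B^2\nu_j^2}\le\frac{2^j\alpha^2}{324\,p^2a^2}\le\frac19 .\tag{4}
$$
The last inequality uses $2^J\le16a^2/\alpha^2$. This bounds the contribution of round $k$.

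In any other round, given a common past, the two laws are mixtures $\bar\pi=\frac1H\sum_h\pi_h$ and $\bar\pi'=\frac1H\sum_h\pi'_h$, with $\pi_h=\pi_h'$ for $h\ge2$. By convexity of $t\mapsto1/t$,
$$
\chi^2(\bar\pi\|\bar\pi')=\frac1{H^2}\int\frac{(\pi_1-\pi_1')^2}{\bar\pi'}
\le\frac1{H^2}\max_h\int\frac{(\pi_1-\pi_1')^2}{\pi'_h}.
$$
The last integral is at most
$$
2\chi^2(\pi_1\|\pi_h')+2\chi^2(\pi_1'\|\pi_h')\le4(e^\mu-1)\le8\mu .
$$
Each such round thus contributes at most $8\mu/K$. By (F3), the laws of the whole transcript satisfy $\chi^2\le e^{9\mu}-1\le18\mu$.

*Step 4: conclusion.* This bound is uniform in the conditioned variables, which have the same law in both runs. Combining (F1), (3) and (4) gives
$$
|\mathbb E\,\phi_j(\Theta,\xi_{j,i})|^2\le72\mu a^22^{-j}\le\frac{2\alpha^2}{9p^2}.
$$
This proves (2). ∎

### A.3 Proof of Proposition 3

Write $A_\xi(k)=L_gT_\xi(x_k)^*$ and divide the queries by $L_g$. Then $\|A_\xi(k)\|\le G$, and consecutive matrices differ by at most $\eta=L_gL_T\delta\le\alpha$. Set
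$$
b=\min\{K,\lceil\alpha/(2\eta)\rceil\},\qquad l^*=\lfloor\log_2(G/\alpha)\rfloor,\qquad k_l=b2^l\lfloor k/(b2^l)\rfloor,
$$
with $b=K$ if $\eta=0$. We have $\|A_\xi(k)-A_\xi(k_0)\|\le(b-1)\eta\le\alpha/2$, and
$$
A_\xi(k_0)=A_\xi(k_{l^*})+\sum_{l<l^*}\big(A_\xi(k_l)-A_\xi(k_{l+1})\big).
$$

Call the first term level $l^*$ and the $l$-th summand level $l$. Since $b\eta\le2\alpha$, level $l$ has norm at most $a_l=2^{l+1}\alpha$. It changes only at multiples of $b2^l$, so it needs
$$
R_l\le1+\frac{2K\eta}{2^l\alpha}
$$
announcements, at prescribed rounds.

Run an independent copy of Algorithm 1 for each level, with bound $a_l$ and accuracy $\alpha'=\alpha/(2l^*+2)$. Return the sum of the answers. For each copy, regard all other copies as part of its caller. Lemma 2 then bounds the total bias by $\alpha/2+(l^*+1)\alpha'=\alpha$.

The noises are conditionally independent and centered, with total second moment at most $S\alpha^2$. The bounds on $\|\hat q\|$ sum to $\tilde O(G)$.

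Level $l$ draws $\tilde O(4^l(\sqrt{mK}+R_l))$ samples and touches $\tilde O(4^l\sqrt m)$ per round. Summing over $l$ and using $2^{l^*}\le G/\alpha$ gives both counts. ∎

### A.4 Proof of Theorem 1

*Step 1: the smooth term.* Between resets, $w_k-\nabla f(x_k)$ is a martingale. Since $\|x_k-x_{k-1}\|\le\delta$,
$$
\mathbb E\|w_k-\nabla f(x_k)\|^2\le\frac{\sigma^2}{2P^2}+P\,\frac{L^2\delta^2}{2P}\le\alpha^2 .\tag{5}
$$
This estimator uses at most $4PK+2P^2$ samples.

*Step 2: one round.* Let $u^*$ minimize $F$ on $\mathcal B_k$, chosen as a measurable function of $x_k$. The function
$$
\psi(u)=r(u)+\mathbb E_\xi\,g_\xi\big(c_\xi(x_k)+T_\xi(x_k)(u-x_k)\big)
$$
is $\Lambda$-Lipschitz, where $\Lambda=G+L_r$. On $\mathcal B_k$, the model $f(x_k)+\langle\nabla f(x_k),u-x_k\rangle+\psi(u)$ differs from $F(u)$ by at most $\ell\delta^2/2$.

Let $q_s$ be the target of query $s$. Lemma 1, weak convexity of $r$, and $\|u_s-u^*\|\le2\delta$ give
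$$
\psi(u_s)-\psi(u^*)\le\langle r_s+q_s,u_s-u^*\rangle+3\ell\delta^2 .
$$
Put $d_s=u_{s+1}-u_s$. Since $\|r_s+q_s\|\le\Lambda$ and $\ell\delta=\alpha$,
$$
F(u_{s+1})-F(u^*)\le\langle\nabla f(x_k)+r_s+q_s,u_{s+1}-u^*\rangle+2\Lambda\|d_s\|+4\delta\alpha .\tag{6}
$$

Let $v_s=w_k+r_s+\tilde q_s$ and decompose
$$
\nabla f(x_k)+r_s+q_s=v_s+(\nabla f(x_k)-w_k)+(q_s-\hat q_s)-\zeta_s .
$$
We bound the inner product of each term with $u_{s+1}-u^*$.

- By optimality of the projection, the first is at most
$$
\frac{\|u_s-u^*\|^2-\|u_{s+1}-u^*\|^2-\|d_s\|^2}{2\gamma}.
$$
- By (5), the second has expectation at most $2\delta\alpha$.
- The vector $u_{s+1}-u^*$ is a function of the caller's randomness and the answers. By Proposition 3, the third has expectation at most $2\delta\alpha$.
- Since $\mathbb E\langle\zeta_s,u_s-u^*\rangle=0$, the fourth has expectation at most $\mathbb E\|\zeta_s\|\|d_s\|$.

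The terms containing $d_s$ satisfy
$$
\mathbb E\Big[(2\Lambda+\|\zeta_s\|)\|d_s\|-\frac{\|d_s\|^2}{2\gamma}\Big]\le\gamma(4\Lambda^2+S\alpha^2)\le\delta\alpha .
$$
Average (6) over $s$. The squared distances telescope to at most $\delta^2/(2\gamma S)=\delta\alpha$. With $V$ as in Lemma 6, we obtain
$$
\mathbb EF(x_{k+1})\le\mathbb EF(x_k)-\mathbb EV(x_k)+10\delta\alpha .
$$

*Step 3: summation.* Since $\Delta/K\le\delta\alpha$, summing over $k$ gives $\mathbb EV(x_{\rm out})\le11\delta\alpha$. Lemma 6 yields $\mathbb E\,\mathcal G(x_{\rm out})\le24\alpha=\epsilon$.

The sample count follows from Step 1 and Proposition 3, because $K=O(\ell\Delta/\epsilon^2)$ and $L_gL_T\delta\le\alpha\le G$. Each sample touched in a round is evaluated only at $x_k$ and at most two earlier iterates. This gives the evaluation count. ∎

### A.5 Proof of Theorem 2

Write $F_\xi=g_\xi\circ c_\xi$. At a point $z$ where $F_\xi$ is differentiable, $|\langle\nabla F_\xi(z),d\rangle|\le L_g\|T_\xi(z)d\|$ for all $d$. Hence $T_\xi(z)^*y=\nabla F_\xi(z)$ has a least-norm solution $y_\xi(z)$, of norm at most $L_g$. Set $y_\xi(z)=0$ at other points.

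By the theorems of Rademacher and Fubini and dominated convergence, $\nabla F(z)=\mathbb E_\xi[T_\xi(z)^*y_\xi(z)]$ for almost every $z$.

Use the oracle of Proposition 3 with
$$
\alpha=\frac\epsilon8,\qquad K=\Big\lceil\frac{4\Delta}{\delta\alpha}\Big\rceil,\qquad S=\Big\lceil\frac{\Gamma^2}{\alpha^2}\Big\rceil,\qquad D=\frac\delta{2S},\qquad\gamma=\frac D{S\alpha}.
$$
In round $k$, start from $u_0=x_k$ and $d_1=0$. For $s=1,\dots,S$:

1. Set $u_s=u_{s-1}+d_s$ and $z_s=u_{s-1}+t_sd_s+\omega_s$. Here $t_s$ is uniform on $[0,1]$, and $\omega_s$ is uniform in the centered ball of radius $\min\{\delta/2,\Delta/G\}$. Both are drawn afresh.
2. Submit $y(z_s)$. Let $d_{s+1}$ be the projection of $d_s-\gamma\tilde q_s$ onto the centered ball of radius $D$.

Set $x_{k+1}=u_S$. Return one of $x_0,\dots,x_{K-1}$ uniformly at random.

All $z_s$ are within $\delta$ of $x_k$. Almost surely, therefore,
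$$
\bar v_k=\frac1S\sum_s\nabla F(z_s)\in\partial_\delta F(x_k),\qquad\|\nabla F(z_s)-q_s\|\le\alpha .
$$

Let $d^*=-D\bar v_k/\|\bar v_k\|$, or zero if $\bar v_k=0$. Since $\mathbb E\|\tilde q_s\|^2\le2S\alpha^2$, the regret bound for projected gradient descent gives
$$
\mathbb E\sum_s\langle\tilde q_s,d_s-d^*\rangle\le\frac{D^2}{2\gamma}+\gamma S^2\alpha^2=\tfrac32SD\alpha .
$$
Removing the noise costs at most $D\,\mathbb E\|\sum_s\zeta_s\|\le SD\alpha$. Replacing $\hat q_s$ by $q_s$ costs at most $2SD\alpha$ by Proposition 3, which allows $d^*$ to depend on later answers. Replacing $q_s$ by $\nabla F(z_s)$ costs at most $2SD\alpha$.

Let $\bar F=\mathbb E_\omega F(\cdot+\omega)$. Then $\mathbb E[\bar F(u_s)-\bar F(u_{s-1})]=\mathbb E\langle\nabla F(z_s),d_s\rangle$, so
$$
\mathbb E[\bar F(x_{k+1})-\bar F(x_k)]\le\frac\delta2\Big(\frac{13}2\alpha-\mathbb E\|\bar v_k\|\Big).
$$
Since $\bar F(x_0)-\inf\bar F\le2\Delta$, summation gives $\frac1K\sum_k\mathbb E\|\bar v_k\|\le\frac{15}2\alpha\le\epsilon$. The counts follow from Proposition 3. ∎

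### A.6 Proof of Theorem 3

We build a chain of hidden coordinates, in the spirit of [22]. Each link opens only after a key has been assembled, and one evaluation reveals one bit of that key. Notation in this proof is local.

*Step 1: the instance.* Let $M$ and $D$ be large integers. The variables are $u\in[-1,1]^M$ and vectors $x^1,\dots,x^M$ in the probability simplex of $\mathbb R^D$. We use the Euclidean coordinates $z=(u/\sqrt M,x^1,\dots,x^M)$.

For $1\le t\le M$, draw independent uniform indices $i_t\in\{1,\dots,D\}$ and keys $v_t\in\{\pm1\}^M$. Put
$$
\theta_t=x^t_{i_t},\qquad a_t=\langle v_t,u\rangle/M .
$$
Fix a nondecreasing $C^2$ function $\psi$ equal to $0$ on $(-\infty,0.4]$ and to $1$ on $[0.5,\infty)$. Define
$$
\kappa=\frac1{2\max\psi'}\le\frac1{20},\qquad\Phi(\theta)=(1-\theta)(1-\psi(\theta)),\qquad R(\theta)=\theta\,\psi(\theta+0.2).
$$
Write $\psi_t=\psi(\theta_t)$, with $\psi_0=1$ and $\psi_{M+1}=0$. Set
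$$
\bar f=\sum_{t=1}^M\Big[-C_0R(\theta_t)+\big(\psi_{t+1}+\kappa\psi_{t-1}\psi(a_t)\big)\Phi(\theta_t)\Big],
$$
$$
\bar c_j=u_j-\sum_{t=1}^M\psi_{t-1}(1-\psi_t)v_{t,j},\qquad\bar F=\bar f+\frac1M\sum_{j=1}^M|\bar c_j| .
$$
The terms other than $-C_0R(\theta_t)$ are Lipschitz in the single variable $\theta_t$, with an absolute constant. Let $C_0$ exceed that constant by one.

With $h=M^{-1/2}$, the instance is $f(z)=h^2\bar f(z/h)$ and $c_j(z)=h^2\bar c_j(z/h)$ on the scaled polytope. The sample $\xi=j$ is uniform. The starting point has $u=0$ and every $x^t$ uniform.

*Step 2: regularity.* By [24, Theorem 4.4.5], the matrix $(v_{t,j})$ has norm $O(\sqrt M)$ with probability at least $1-2e^{-M}$. On this event, the linear map $z\mapsto(\theta,a)$ has bounded norm.

Each summand of $\bar f$ or $\bar c_j$ involves boundedly many of the variables $\theta_t,a_t$, and each variable occurs in boundedly many summands. Thus the Hessians of $\bar f$ and $\bar c_j$ are bounded, and $\|\nabla\bar c_j\|=O(\sqrt M)$.

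Finally, $\bar F=1$ at the starting point and $\bar F\ge-C_0M$. After scaling, (A1)–(A4) hold with an absolute constant $C$.

*Step 3: descent directions.* Suppose that $\theta_M<0.3$. We find a feasible direction of length at most $2$ along which $\bar F$ has derivative at most $-\kappa/2$. Moving $x^t$ toward the vertex $e_{i_t}$ increases $\theta_t$ at rate $1-\theta_t$.

If some $\theta_t$ lies in $[0.3,0.6]$, then $R'(\theta_t)=1$. By the choice of $C_0$, this move has derivative at most $-0.4$.

Otherwise every $\psi_t$ is locally constant and equals $0$ or $1$. Note that $R'\ge0$, and that $\Phi'(\theta_t)=-1$ whenever $\psi_t=0$. If $\psi_t=0$ and $\psi_{t+1}=1$ for some $t$, the same move has derivative at most $-0.7$.

In the remaining case there is a $t\le M$ such that $\psi_s=1$ for $s<t$ and $\psi_s=0$ for $s\ge t$. Then $\bar c_j=u_j-v_{t,j}$. As a function of $u$, $\bar F$ equals a constant plus
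$$
-a_t+\kappa\psi(a_t)\Phi(\theta_t).
$$
If $a_t\le\frac12$, moving $u$ toward $v_t$ has derivative at most $-(1-a_t)/2\le-\frac14$. If $a_t>\frac12$, moving $x^t$ toward $e_{i_t}$ has derivative at most $-0.7\kappa$.

Now take a scaled point $z$ with $\theta_M\le0.2$. Either $\|\hat z-z\|\ge0.1h$, or the preceding argument applies at $\hat z$. Every feasible unit direction at $\hat z$ has derivative at least $-\mathcal G(z)$. Therefore
$$
\theta_M\le0.2\quad\Longrightarrow\quad\mathcal G(z)\ge c_1h,\qquad c_1=\min\{\ell/5,\kappa/4\}.\tag{7}
$$

*Step 4: information.* We allow the method to choose the index $j$ of each evaluation. Divide its run into stages, each containing $\lfloor M/5\rfloor$ evaluations. At the start of stage $t$, reveal $i_s$ and $v_s$ for all $s<t$. At an evaluation of $c_j$ in stage $t$, also reveal $v_{t,j}$.

Call a query in stage $t$ *lucky* if $a_t\ge0.4$, or if $\theta_s>0.2$ for some $s\ge t$. At any other query, the functions $\psi(a_t)$, $R(\theta_s)$ and $\psi_s$, for $s\ge t$, vanish together with their gradients. The answer is then determined by the revealed data.

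Consider the simulated run that always answers as if these functions vanished. It agrees with the true run until its first lucky query. In the simulation, the unrevealed indices and bits remain independent and uniform.

A point of the simplex has fewer than five coordinates above $0.2$. The revealed bits contribute at most $0.2$ to $a_t$. By Hoeffding's inequality, each query is therefore lucky with probability at most
$$
5M/D+e^{-M/50}.
$$

Suppose the method makes fewer than $M\lfloor M/5\rfloor$ evaluations and at most $e^{M/100}$ calls to $f$. Treat its output as one more query. It never passes stage $M$. For $D=\lceil e^{M}\rceil$ and large $M$, a union bound shows that, with probability at least $\frac12$, no query is lucky and the event of Step 2 holds.

By averaging, some admissible instance makes the output satisfy $\theta_M\le0.2$ with probability at least $\frac12$. By (7), $\mathbb E\,\mathcal G(x_{\rm out})\ge c_1/(2\sqrt M)$ on that instance. Taking $M=\lfloor(c_1/(3\epsilon))^2\rfloor$ and $c$ small enough completes the proof. ∎
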